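# A Short Proof of the High-Resolution Sampling Law for $C^1$ Signals on Intervals and Gersho-Type Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dar and Bruckstein derived a law for the high-resolution piecewise-constant sampling of a $K$-dimensional signal $\varphi$: the mean-squared error is smallest when the sampling density is proportional to $\|\nabla\varphi\|^{2K/(K+2)}$. We give a short, self-contained proof for nonconstant $C^1$ signals. For $K=1$ it covers all partitions into intervals. For $K\ge2$ it covers partitions that satisfy a precise form of their local-linearity and cell-shape assumptions, and it corrects their error constant by a factor $K$. On each cell we compare the signal with a linear function that has the same integral of $\|\nabla\varphi\|^{2K/(K+2)}$. This one comparison gives the lower bound, the optimality of the equal-integral rule and the uniqueness of the optimal density. Critical points and flat regions need no separate treatment.

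**Index Terms:** Adaptive sampling, piecewise-constant approximation, equidistribution, high-rate quantization.

## I. Introduction

A sampler and a quantizer both divide a continuum into cells and keep one value per cell. The quantizer adapts its cells to a probability density. The sampler studied here knows a deterministic signal in advance, and adapts $N$ cells to it so as to minimize the mean-squared error (MSE) of the piecewise-constant reconstruction.

The quantization problem for large $N$ is classical. Bennett [2] expressed the distortion as an integral, Panter and Dite [3] found the cube-root law for the best point density, and Gersho [4] treated higher dimensions through a conjecture on the shape of the cells. Dar and Bruckstein [1] carried this theory over to sampling, with the gradient energy in place of the probability density. Their derivation postulates a smooth sampling-point density, expands the signal on each cell, replaces a sum by an integral, and minimizes the integral by Hölder's inequality. Bergerhoff, Weickert and Dar [5] gave a compact one-dimensional derivation, which takes local linearity and error balancing as heuristic premises.

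Rigorous results exist in other fields. The one-dimensional error limit and its attainment by quantiles are essentially the Brownian case of the design theory of Sacks and Ylvisaker [6], later extended by Ritter [7]. They also belong to the theory of free-knot approximation [8], [9]. We claim no novelty for these statements.

The customary rigorous argument freezes the derivative on each cell and bounds the remainder in terms of the *size* of the cell. Such a bound is too weak on the large cells that the optimal density creates near critical points, so further devices are needed. For the analogous sharp bound in the uniform norm, Cohen and Mirebeau [10, §2.2] allow only intervals of length $O(1/N)$. On block partitions, Babenko, Leskevich and Mirebeau [11] impose a similar diameter restriction and split off the degenerate cells. Within the restricted class they reach the optimum, in general, only up to $\varepsilon$.

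In this paper the remainder is bounded in terms of the *mass* of the cell, meaning the integral of $\|\nabla\varphi\|^{2K/(K+2)}$ over it. This becomes possible once the comparison slope is chosen to reproduce that mass exactly. Masses add up, so the lower bound then follows from a tangent-line inequality and the upper bound from a single summation. The argument needs no postulated density, no $O(N^{-1/K})$ bound on diameters, and no splitting according to the size of the gradient.

Bounding an error by an additive quantity, and comparing with a linear function by the triangle inequality, are standard ideas; see [10, §§2–3]. Our contribution is the choice of slope and the resulting estimate (3), which keeps the sharp constant where the derivative vanishes.

For $K\ge2$ we keep the two assumptions of [1]: the signal is nearly linear on each cell, and the cells are nearly similar to the optimal tessellating polytope. As in the introduction of [1], the optimal tessellation is taken to be a lattice. Under these assumptions we prove the density law as stated there. The error constant printed in [1] is $K$ times too large, and we prove the corrected one.

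Section II treats one-dimensional signals and Section III multidimensional ones. Section IV concludes. The appendices supply standard geometric details needed only for $K\ge2$. No result from the references is used in the proofs.

## II. Analysis for One-Dimensional Signals

### A. The Error of a Sampling Interval

Let $\varphi\in C^1[0,1]$ be nonconstant. This is weaker than the bounded continuous second derivative used in [1, Appendix A]. For a set $A$ of measure $|A|$, define the seminorm
$$\sigma_A(\psi)=\min_{c\in\mathbb R}\|\psi-c\|_{L^2(A)} .$$
Partition $[0,1]$ into intervals $A_1,\dots,A_N$ and use the best sample value on each. Then
$$\mathrm{MSE}=\sum_i e_i,\qquad e_i=\sigma_{A_i}(\varphi)^2 .$$
Put
$$g=|\varphi'|^{2/3},\qquad m_i=\int_{A_i}g,\qquad S=\int_0^1 g=\sum_i m_i,\qquad \lambda^{opt}=g/S .$$
We call $m_i$ the *mass* of $A_i$, and write $\omega_i=\sup_{s,t\in A_i}|\varphi'(s)-\varphi'(t)|$. Limits refer to a sequence of partitions with $N\to\infty$.

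Fix one interval and drop its index. The mean value theorem gives $\eta\in\bar A$ with $g(\eta)|A|=m$. Take the slope $b=\varphi'(\eta)$, so that $|b|^{2/3}|A|=m$. Then
$$\sigma_A(bt)^2=\frac{b^2|A|^3}{12}=\frac{m^3}{12}. \tag{1}$$
Since $|\varphi'-b|\le\omega$ on $A$, we also have
$$\int_A|\varphi'-b|\le\omega^{1/3}\int_A|\varphi'-b|^{2/3}\le\omega^{1/3}\int_A\big(g+|b|^{2/3}\big)=2m\,\omega^{1/3}. \tag{2}$$
Thus $\varphi(t)-bt$ stays within $m\omega^{1/3}$ of a constant on $A$. The triangle inequality for $\sigma_A$ now gives
$$\boxed{\ \Big|\sqrt e-\sqrt{m^3/12}\,\Big|\le m\sqrt{|A|}\;\omega^{1/3}.\ } \tag{3}$$
This holds on every interval, however long, and whether or not $\varphi'$ vanishes in it.

Write $q=3$ and $M=1/12$, since Section III will reuse what follows with other values. Define $v_i=e_i/(Mm_i^{q-1})$. If $m_i=0$, then $e_i=0$ and we set $v_i=0$. By (3),
$$\sum_i(\sqrt{v_i}-\sqrt{m_i})^2\le12\sum_i|A_i|\,\omega_i^{2/3}\le 12\max_i\omega_i^{2/3}.$$
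Because $\sum_i m_i=S$, the Cauchy–Schwarz inequality yields
$$e_i=M\,m_i^{q-1}v_i,\qquad \sum_i|v_i-m_i|\to0, \tag{4}$$
whenever $\max_i\omega_i\to0$.

This condition is automatic in the cases that matter. The quantities $e$, $m$ and $\omega$ are continuous functions of the endpoints of an interval. On the compact set of intervals with $\omega\ge\varepsilon$, both $e$ and $m$ are positive, and hence bounded away from zero. So *(4) holds as soon as $\mathrm{MSE}\to0$ or $\max_i m_i\to0$.*

### B. Optimal High-Resolution Sampling

**Theorem 1.** *Let $\varphi\in C^1[0,1]$ be nonconstant, and consider any sequence of partitions into $N$ intervals.*

*(a) $\displaystyle\liminf N^2\,\mathrm{MSE}\ge\frac{S^3}{12}=\frac1{12}\Big(\int_0^1|\varphi'|^{2/3}\Big)^3$.*

*(b) If $\max_i m_i\le(1+o(1))S/N$, then $N^2\,\mathrm{MSE}\to S^3/12$. This applies in particular to the rule $m_i=S/N$ of [1].*

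*(c) If $N^2\,\mathrm{MSE}\to S^3/12$, then the masses and the errors are asymptotically balanced:*
$$\sum_i\Big|m_i-\frac SN\Big|\to0,\qquad \sum_i\Big|\frac{e_i}{\mathrm{MSE}}-\frac1N\Big|\to0. \tag{5}$$
*Moreover, for any choice of points $x_i\in A_i$, the measures $\frac1N\sum_i\delta_{x_i}$ converge weakly to $\lambda^{opt}(x)\,dx$.*

*Proof.* In (a) we may assume that the lower limit is finite, and pass to a subsequence that realizes it. Then (4) is available in all three parts. Put
$$T=\frac SN,\qquad y_i=\frac{\min(m_i,v_i)}T,\qquad \rho_i=\frac{e_i}{MT^q},$$
and let $\langle\cdot\rangle$ denote the average over $i$. Then $\langle\rho\rangle=N^{q-1}\mathrm{MSE}/(MS^q)$, and (4) gives $\langle y\rangle\to1$.

(a) By (4) and convexity,
$$\rho_i\ \ge\ y_i^q\ \ge\ 1+q(y_i-1). \tag{6}$$
Averaging gives $\liminf\langle\rho\rangle\ge1$.

(b) By (4),
$$\langle\rho\rangle\le\Big(\frac{\max_i m_i}T\Big)^{q-1}\frac{\sum_i v_i}S\le1+o(1).$$

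(c) If $\langle\rho\rangle\to1$, both gaps in (6) tend to zero on average. The second gap is $f(y_i)$, where $f(y)=y^q-1-q(y-1)$. This function is continuous, positive for $y\neq1$, and superlinear at infinity. So for each $\varepsilon>0$ there is $C_\varepsilon$ with $|y-1|\le\varepsilon+C_\varepsilon f(y)$ for all $y\ge0$. It follows that $\langle|y-1|\rangle\to0$, and then that $\langle|\rho-1|\rangle\to0$. Together with (4), these two limits give (5).

Finally, for continuous $h$, (5) gives
$$\frac1N\sum_i h(x_i)-\int h\lambda^{opt}=\frac1S\sum_i\int_{A_i}\big(h(x_i)-h\big)g+o(1).$$
Fix $\delta>0$. The cells of diameter greater than $\delta$ are bounded in number, so their total mass tends to zero by (5). The other cells contribute at most the modulus of continuity of $h$ at $\delta$. Let $\delta\to0$. ∎

Parts (a) and (b) show that the least possible MSE is asymptotic to $S^3/(12N^2)$. Part (c) shows that $\lambda^{opt}$ is the only optimal density. It also shows that error balancing, which is assumed in the derivation in [5], is asymptotically necessary for $C^1$ signals.

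### C. The Connection to High-Rate Quantization

The proof did not pass through Bennett's integral, but that formula also follows from (4). Let $\lambda$ be a positive continuous density, and suppose that $N|A_i|\lambda(x)\to1$ uniformly in $i$ and $x\in A_i$. Then the cells shrink, and $Nm_i=g(\eta_i)/\lambda(\eta_i)+o(1)$ uniformly. Hence
$$N^{q-1}\mathrm{MSE}=M\sum_i(Nm_i)^{q-1}m_i+o(1)\ \longrightarrow\ M\int\frac{g^q}{\lambda^{q-1}}. \tag{7}$$
The limit is $\frac1{12}\int(\varphi')^2/\lambda^2$. Up to normalization, this is Bennett's integral for a source whose density is proportional to $(\varphi')^2$, which is the duality described in [1].

## III. Analysis for Multidimensional Signals

Let $K\ge2$ and let $\varphi\in C^1([0,1]^K)$ be nonconstant. Put
$$q=1+\frac2K,\qquad p=\frac2q=\frac{2K}{K+2},\qquad g=\|\nabla\varphi\|^p .$$
For a partition of the cube into $N$ measurable cells, define $e_i$, $m_i$, $S$ and $\lambda^{opt}$ as before. Let $\omega_i$ be the oscillation of $\nabla\varphi$ on $A_i$.

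### A. The High-Resolution Assumptions

Some restriction on the cells is unavoidable. For $\varphi(x)=x_1$, a partition into $N$ equal slabs has error $1/(12N^2)$, which is far below the order $N^{-2/K}$; see [12] for general convex partitions. The shape hypothesis of [1] must therefore be read as defining the class of partitions being compared.

Let $P$ be a convex polytope of unit volume, centered at its centroid, whose congruent copies tile $\mathbb R^K$. Suppose that
$$\int_P xx^{T}dx=M\,I. \tag{8}$$
Then $M=\frac1K\int_P\|x\|^2dx$ is its normalized moment of inertia. For the optimal lattice polytope $A_K^*$ of [1], condition (8) holds automatically (Appendix A), and $M=M(A_K^*)$.

We say that a sequence of partitions is of *Gersho type* if its cells can be divided into regular and exceptional ones as follows.

1. **Local linearity.** The maximum of $\omega_i$ over the regular cells tends to zero. It suffices that their largest diameter tends to zero, at any rate.
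2. **Shape.** The regular cells are convex. After scaling to unit volume and applying an isometry, they converge to $P$ in Hausdorff distance, uniformly in $i$.
3. **Negligible remainder.** The exceptional cells have total volume $o(1)$ and total error $o(N^{-2/K})$.

The first two conditions make precise the two assumptions of [1]. The third corresponds to its neglect of boundary cells. We do not assume that a sampling-point density exists.

### B. Optimal High-Resolution Sampling

**Theorem 2.** *Let $\varphi\in C^1([0,1]^K)$ be nonconstant, let $P$ be as above, and consider any sequence of partitions of Gersho type.*

*(a) $\displaystyle\liminf N^{2/K}\mathrm{MSE}\ge MS^q=M\Big(\int\|\nabla\varphi\|^{\frac{2K}{K+2}}\Big)^{1+\frac2K}$.*

*(b) If $\max_i m_i\le(1+o(1))S/N$, then $N^{2/K}\mathrm{MSE}\to MS^q$. Sequences of Gersho type with this property exist.*

*(c) If $N^{2/K}\mathrm{MSE}\to MS^q$, then the conclusions of Theorem 1(c) hold. In particular, the sampling points have the limiting density*
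$$\lambda^{opt}=\frac{\|\nabla\varphi\|^{2K/(K+2)}}{\int\|\nabla\varphi\|^{2K/(K+2)}} .$$

*Proof.* Take a regular cell $A$, of diameter $d$. As before, choose $b=\nabla\varphi(\eta)$ with $\eta\in\bar A$ and $\|b\|^p|A|=m$. Diameters and moments of convex bodies are continuous in the Hausdorff distance. So the shape condition and (8) give, uniformly over the regular cells, $d^2\le C|A|^{2/K}$ and
$$\sigma_A(b\cdot x)^2=(M+o(1))\|b\|^2|A|^q=(M+o(1))\,m^q .$$
This replaces (1).

To replace (2), let $F=\|\nabla\varphi-b\|$. On $A$ we have $F\le\omega$, and
$$\int_AF^p\le2\int_A\big(g+\|b\|^p\big)=4m .$$
Since $F^2=F^p(F^p)^{2/K}$ and $2/K\le1$, the Poincaré inequality (10) of Appendix A and Jensen's inequality give
$$\sigma_A(\varphi-b\cdot x)^2\le2^{K-1}d^2\!\int_AF^2\le2^{K-1}d^2\,\omega^p|A|\Big(\frac{4m}{|A|}\Big)^{2/K}\le C'\omega^p|A|\,m^{q-1}.$$

Define $v_i$ on the regular cells as in Section II-A. The triangle inequality for $\sigma_A$ yields, uniformly,
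$$\big|\sqrt{v_i}-\sqrt{m_i}\big|\le o(1)\big(\sqrt{m_i}+\sqrt{|A_i|}\big). \tag{9}$$
Put $v_i=0$ on the exceptional cells, whose total mass tends to zero. Squaring and summing (9) gives (4) again, except that the exceptional cells carry additional nonnegative errors of total size $o(N^{1-q})$.

These additional errors preserve (6) and add only $o(1)$ to $\langle\rho\rangle$. The proof of Theorem 1 therefore applies with the present $q$ and $M$. In its last step, the regular cells of diameter greater than $\delta$ are bounded in number because $d^2\le C|A|^{2/K}$, and the exceptional cells have vanishing total mass. The existence claim in (b) is proved in Appendix B. ∎

The computation (7), applied to the regular cells, likewise gives the multidimensional Bennett integral $M\int\|\nabla\varphi\|^2\lambda^{-2/K}$.

The corresponding formulas in [1] have $KM$ in place of $M$. The discrepancy arises where $\int_A(b\cdot(x-x_A))^2dx$, with $x_A$ the centroid, is equated with $\|b\|^2\int_A\|x-x_A\|^2dx$. Under (8), the second quantity is $K$ times the first. For example, $\varphi(x)=x_1$ on $N$ equal cubes has MSE exactly $N^{-2/K}/12$. The factor affects neither the optimal density nor the case $K=1$.

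## IV. Conclusion

When the comparison slope reproduces the mass of a cell, the remainder is controlled by that same mass. The sampling law then reduces to the fact that $\sum_i m_i^q$, with $\sum_i m_i$ fixed, is smallest when the masses are equal. For nonconstant $C^1$ signals this proves the law over all interval partitions in one dimension, and over partitions of Gersho type in higher dimensions.

## Appendix A. Two Standard Facts on Convex Cells

*Isotropy of the optimal polytope.* The idea is due to Zamir and Feder [13]. Suppose that $P$ tiles by translations and has the least normalized moment of inertia among convex polytopes that do so. Normalize it to unit volume and centroid $0$, and put $\Sigma=\int_Pxx^Tdx$.

The map $L=(\det\Sigma)^{1/(2K)}\Sigma^{-1/2}$ has determinant one. The polytope $LP$ also tiles by translations, and its second-moment matrix is $(\det\Sigma)^{1/K}I$. Minimality gives $\frac1K\operatorname{tr}\Sigma\le(\det\Sigma)^{1/K}$. By the equality case of the arithmetic–geometric mean inequality, all eigenvalues of $\Sigma$ coincide. This is (8).

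*The Poincaré inequality.* Let $A$ be convex with diameter $d$ and positive volume, and let $\psi$ be $C^1$ on $\bar A$. Then
$$\sigma_A(\psi)^2=\frac1{2|A|}\iint_{A\times A}|\psi(x)-\psi(y)|^2dx\,dy\le\frac{d^2}{|A|}\int_{1/2}^1\iint_{A\times A}\|\nabla\psi(tx+(1-t)y)\|^2dx\,dy\,dt .$$
Here we integrated along segments and used the symmetry between $x$ and $y$. For fixed $y$ and $t\ge1/2$, the substitution $z=tx+(1-t)y$ maps $A$ into $A$, with $dx\le2^Kdz$. Hence
$$\sigma_A(\psi)^2\le2^{K-1}d^2\int_A\|\nabla\psi\|^2. \tag{10}$$

## Appendix B. Partitions Attaining the Multidimensional Bound

We use the usual construction by local patches; see, for example, [14]. Let $n=\lceil\log N\rceil$ and divide the domain into $n^K$ equal cubes $Q$. Put
$$G_Q=\frac1n+\max_Qg,\qquad \tau=\frac{1+1/n}N\sum_QG_Q|Q|=(1+o(1))\frac SN .$$
For each $Q$, tile space by scaled copies of $P$ of volume $\tau/G_Q$. Intersect the tiles with $Q$ and discard pieces of zero volume. Every piece has mass at most $\tau$. Every tile has diameter at most $\delta=(n\tau)^{1/K}\operatorname{diam}P$, and $n^2\delta\to0$.

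The tiles that meet $Q$ lie in a cube of side $1/n+2\delta$. For large $N$, the total number of pieces is therefore at most
$$\sum_Q(1+2n\delta)^K\frac{G_Q|Q|}{\tau}=N\,\frac{(1+2n\delta)^K}{1+1/n}\le N .$$

Call a piece exceptional if its tile meets $\partial Q$. The other pieces are exactly similar to $P$, and their diameters tend to zero. The exceptional pieces have total volume at most $2Kn\delta=o(1)$. Their total error is at most
$$2Kn\delta^3\max\|\nabla\varphi\|^2=O\big(n^{1+3/K}N^{-3/K}\big)=o(N^{-2/K}).$$
Finally, subdivide exceptional pieces until there are exactly $N$ cells. This increases neither the largest mass nor the total error, and gives the sequence required in Theorem 2(b).
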